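\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Be}{\mathsf{Beta}}
\newcommand{\Bin}{\mathsf{Bin}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Minimum-Cut Regret Bounds for\\ Decentralized Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents who play a common $K$-armed Bernoulli bandit and merge posteriors with their neighbors after every round, following the decentralized Thompson Sampling algorithm of Lalitha and Goldsmith. The known bound on its per-agent regret has the optimal coefficient of $\log T$, but its remainder is exponential in $N\log N$ divided by the spectral gap of the communication matrix $W$. For the same algorithm we prove a bound with the same coefficient, in which the network contributes only $O(\kappa^{-1/2}+e^{-cN}\kappa^{-1})$. Here $\kappa$ is the weight of a minimum cut of $WW^\top$, and the constants depend on the bandit instance alone. The quantity $\kappa$ is at least half the spectral gap and can be far larger. With standard weights on any connected graph of bounded degree, the remainder is a constant independent of $N$. We give lower bounds showing that neither exponent of $\kappa$ can be improved for this algorithm. The analysis also covers random time-varying networks, including pairwise gossip and link failures, where the algorithm had been studied only by simulation.
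\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB), a learner must find the best of $K$ reward distributions while paying for every sample taken from an inferior one. Lai and Robbins~\cite{LR} determined the smallest possible cost of this search, which grows as $\log T$ over $T$ rounds. For Bernoulli rewards, Thompson Sampling~\cite{Th} attains it~\cite{KKM,AG}. When $N$ agents face the same bandit, they can hope to divide this cost by $N$. If they talk only to their neighbors in a network, they also pay for the time that information needs to travel. Since $(\log T)/N$ is small in a large network, this second cost often determines the regret at realistic horizons.

Lalitha and Goldsmith~\cite{LG} introduced a simple Bayesian algorithm for this problem. Each agent runs Thompson Sampling, counts its own observation $N$ times, and averages log-posteriors with its neighbors through a doubly stochastic matrix $W$. Their main theorem bounds the per-agent regret by
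\begin{equation}\label{eq:LG}
\sum_{k=2}^K \frac{(1+\epsilon)^2\Delta_k\log NT}{N d(\mu_k,\mu_1)}
+\frac{3(1+8/\epsilon)\log N}{1-\lambda_2(W)}\sum_{k=2}^K\Delta_k
+O\big(\epsilon^{-\tilde N}\big),
\qquad \tilde N=\frac{N\log N}{1-\lambda_2(W)},
\end{equation}
where $\mu_k$ are the means, $\Delta_k=\mu_1-\mu_k$, and $1-\lambda_2(W)$ is the spectral gap. The first term is asymptotically optimal. The last term is very large: on a cycle, $\tilde N$ has order $N^3\log N$. The experiments in~\cite{LG} show no such growth. That paper asks for a tighter dependence on the network and for an analysis of time-varying graphs.

We answer both questions without changing the algorithm. One might expect the correct remainder to be the mixing time of $W$, but it is usually much smaller. An agent does not need a posterior close to the centralized one. It only needs enough evidence about the best arm to outweigh a few unlucky observations, and a small group of nearby agents can supply this evidence. The time this takes is controlled by the minimum cut of the network.

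\subsection{Contributions}

\begin{itemize}
\item We keep the Lai--Robbins coefficient in~\eqref{eq:LG} and replace the other two terms by $O_\mu(\epsilon^{-2}+\kappa^{-1/2}+e^{-cN}\kappa^{-1})$, where $\kappa$ is the minimum cut of $WW^\top$ (Theorem~\ref{thm:upper}). On cycles, grids and all other connected graphs of bounded degree, this remainder does not grow with $N$.

\item We prove the bound for random networks in which, in each round, each cut has weight at least $\kappa$ with probability at least $p$. The role of $\kappa^{-1/2}$ is then played by $1/p+1/\sqrt{p\kappa}$.

\item We show that $1/p+1/\sqrt{p\kappa}$ is the correct worst-case order for this algorithm. We also show that the term $e^{-cN}\kappa^{-1}$, which matters only when $\kappa$ is exponentially small in $N$, cannot be removed (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

Consensus-based bandit algorithms were studied by Landgren et al.~\cite{LSL}. Mart\'inez-Rubio et al.~\cite{MKR} combined delayed upper confidence bounds with Chebyshev acceleration. Their algorithm, DDUCB, has per-agent regret of order
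\[
\sum_{k\ge2}\frac{\log NT}{N\Delta_k}+\bigg(1+\frac{\log N}{\sqrt{\log(1/\lambda_2(W))}}\bigg)\sum_{k\ge2}\Delta_k ,
\]
and it needs a fixed network and a bound on the spectral gap. Zhu et al.~\cite{Zhu} gave a consensus version of KL-UCB whose leading constant, for known $N$, is arbitrarily close to $3/2$ times the optimal one.

Other communication schemes attain the Lai--Robbins constant. Wang et al.~\cite{Wang} let a leader do all the exploration, and Newton et al.~\cite{NGR} divide the arms among the agents. In both cases the remainder grows with the diameter of the graph. Barnea et al.~\cite{BLM} removed the diameter by relaying rewards and eliminations through the network. They bound the regret of each agent by $O(\sum_k \log T/(N\Delta_k)+K^2+K\sqrt{\log T})$ on every connected graph, which does not have the optimal leading constant. Madhushani et al.~\cite{MDLP} analyze upper confidence bound algorithms under link failures. We know of no earlier bound that combines the Lai--Robbins constant with a remainder independent of $N$, even on the cycle.

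Several of our tools have precedents. The decomposition by two thresholds, and the odds-ratio argument in Lemma~\ref{lem:global}, are due to Agrawal and Goyal~\cite{AG} and were also used in~\cite{LG}. The plan of first proving that the best arm is sampled often comes from Kaufmann et al.~\cite{KKM}. The minimum cut of a doubly stochastic matrix is Fiedler's measure of irreducibility, and~\eqref{eq:contract} is a version of his eigenvalue bound~\cite{Fi}. Lemma~\ref{lem:spread} tracks the mass of the largest coordinates of a vector, in the manner of Lov\'asz and Simonovits~\cite{LS}. Our lower bounds use the familiar failure of greedy play after an unlucky start; see Banihashem et al.~\cite{BHSS}.

\underline{Notation:} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The indicator vector of a set $S$ is $\one_S$, with $\one=\one_{[N]}$ and $e_i=\one_{\{i\}}$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. The Bernoulli divergence is $d(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. From here on, $O(\cdot)$ hides absolute constants, and $O_\mu(\cdot)$ hides constants that depend only on $K$ and the means.

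\section{Problem Formulation}

There are $N\ge2$ agents and $K\ge2$ Bernoulli arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$. In round $t$, agent $i$ plays an arm $A^{(i)}_t$ and receives a fresh independent reward $Y^{(i)}_t$ from it. The per-agent regret is
\[
R(T)=\frac1N\sum_{i=1}^N\sum_{t=1}^T\E\big[\Delta_{A^{(i)}_t}\big].
\]

After round $t$ the agents communicate through a doubly stochastic matrix $W(t)$. Agent $i$ hears from agent $j$ only if $W_{ij}(t)>0$. For a doubly stochastic $W$ and a nonempty proper subset $S$ of $[N]$, define
\[
\cut_W(S)=\sum_{i\in S}\sum_{j\notin S}(WW^\top)_{ij},
\qquad \kappa(W)=\min_S\cut_W(S).
\]
In contrast to conductance, the cut is not divided by $|S|$.

Let $\kappa,p\in(0,1]$. We call the network \emph{$(\kappa,p)$-connected} if the matrices $W(1),W(2),\dots$ are independent of each other, of the rewards and of the agents' randomization, and
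\[
\P\big(\cut_{W(t)}(S)\ge\kappa\big)\ge p
\quad\text{for every $t$ and every nonempty $S\subsetneq[N]$.}
\]
The matrices need not be symmetric or identically distributed, and the graph may be disconnected in every round. A fixed matrix $W$ with $\kappa(W)>0$ gives a $(\kappa(W),1)$-connected network. The next lemma, proved in Appendix~\ref{app:additional}, gives two ways to bound cuts.

\begin{lemma}\label{lem:cuts}
Let $W$ be doubly stochastic.
\begin{enumerate}
\item[(a)] We have $\kappa(W)\ge(1-\sigma_2^2)/2$, where $\sigma_2$ is the second singular value of $W$. In particular, if $W$ is symmetric and $\lambda_2(W)$ is its second largest eigenvalue modulus, then $\kappa(W)\ge(1-\lambda_2(W))/2$.
\item[(b)] Suppose that $W$ is symmetric with diagonal entries at least $w$, and that $W_{ij}\ge w$ for some $i\in S$ and $j\notin S$. Then $\cut_W(S)\ge w$.
\end{enumerate}
\end{lemma}

\section{Decentralized Thompson Sampling}

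Algorithm~\ref{alg} is the algorithm of~\cite[Theorem~1]{LG}, with the uniform prior and learning rate $\eta=N$. We state it in terms of Beta parameters, since averaging the logarithms of Beta densities amounts to averaging their parameters~\cite[Lemma~1]{LG}. An agent needs to know $N$ and its own row of $W(t)$. It sends $2K$ numbers per round and does not use $T$, $\kappa$ or $p$.

\begin{algorithm}[h]
\DontPrintSemicolon
$\alpha^{(i)}_k\gets1$ and $\beta^{(i)}_k\gets1$ for all $i\in[N]$, $k\in[K]$\;
\For{$t=1,2,\dots$}{
 \For{each agent $i$}{
  Draw $\theta^{(i)}_k(t)\sim\Be(\alpha^{(i)}_k,\beta^{(i)}_k)$ independently for $k\in[K]$\;
  Play $A^{(i)}_t=\argmax_k\theta^{(i)}_k(t)$ and receive $Y^{(i)}_t$\;
  $(\tilde\alpha^{(i)}_k,\tilde\beta^{(i)}_k)\gets(\alpha^{(i)}_k,\beta^{(i)}_k)+N\,\ind{A^{(i)}_t=k}\,(Y^{(i)}_t,1-Y^{(i)}_t)$ for $k\in[K]$\;
 }
 $(\alpha^{(i)}_k,\beta^{(i)}_k)\gets\sum_jW_{ij}(t)\,(\tilde\alpha^{(j)}_k,\tilde\beta^{(j)}_k)$ for all $i\in[N]$, $k\in[K]$\;
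}
\caption{Decentralized Thompson Sampling~\cite{LG}}
\label{alg}
\end{algorithm}

\section{Regret Analysis}

Our bounds involve one parameter of the bandit instance and one of the network:
\[
H=\frac{K}{\Delta^2}\log\frac K\Delta,
\qquad
\tau=\frac1p+\frac1{\sqrt{p\kappa}} .
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, on every $(\kappa,p)$-connected network, for all $T\ge1$ and $\epsilon\in(0,1/2)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
R(T)\le\sum_{k=2}^K\frac{\Delta_k\log T}{N\,d(\mu_k+\epsilon\Delta_k,\ \mu_1-\epsilon\Delta_k)}
+\sum_{k=2}^K\frac{10}{\epsilon^2\Delta_k}+C\,\Gamma ,
\end{equation}
where
\[
\Gamma=H^4+H^2\tau+\frac{H^4}{p\kappa}\exp\Big(-\frac{N\Delta^2}{64K}\Big).
\]
\end{theorem}

\begin{remark}[Optimality of the leading term]
Letting $T\to\infty$ and then $\epsilon\to0$ gives
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k=2}^K\frac{\Delta_k}{Nd(\mu_k,\mu_1)},
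\]
which is the lower bound of~\cite{LR} for a learner who sees all $NT$ rewards. If the means lie in $(0,1)$, then $d$ is smooth near each $(\mu_k,\mu_1)$. Rescaling $\epsilon$ then gives, for a fixed matrix $W$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:static}
R(T)\le(1+\epsilon)\sum_{k=2}^K\frac{\Delta_k\log T}{Nd(\mu_k,\mu_1)}
+O_\mu\bigg(\frac1{\epsilon^2}+\frac1{\sqrt{\kappa(W)}}+\frac{e^{-N\Delta^2/(64K)}}{\kappa(W)}\bigg).
\end{equation}
\end{remark}

For the lower bounds, let $W_\gamma=(1-\gamma)I+\gamma\one\one^\top/N$ with $\gamma\in(0,1]$. Its spectral gap is $\gamma$, and $\kappa(W_\gamma)=(2\gamma-\gamma^2)(1-1/N)$ lies in $[\gamma/2,2\gamma]$.

\begin{theorem}\label{thm:lower}
Algorithm~\ref{alg} satisfies the following lower bounds.
\begin{enumerate}
\item[(a)] For every instance with means in $(0,1)$ there is $c>0$ with the following property. Let $N\ge2$, $\kappa\in(0,1/2]$ and $p\in(0,1]$. Independently in each round, let $W(t)=W_{2\kappa}$ with probability $p$ and $W(t)=I$ otherwise. This network is $(\kappa,p)$-connected, and
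\[
R(T)\ge c\min\{T,\ \tau,\ e^{cN}\}\qquad\text{for all }T\ge1 .
\]
Moreover, $R(T)\ge c\min\{T,\sqrt N\}$ on the star and $R(T)\ge c\min\{T,N\}$ under pairwise gossip, with the weights given in Section~\ref{sec:examples}.
\item[(b)] For every $\varepsilon\in(0,1)$ there are a two-armed instance and a number $x>0$ such that, for all large $N$, the fixed matrix $W=W_\gamma$ with $\gamma=e^{-xN}$ gives $R(T)\ge\kappa(W)^{-1+\varepsilon}$ at $T=\lfloor1/(N\gamma)\rfloor$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality of the network term]
In part (a), take $T=\lceil\tau\rceil$ and let $N$ be at least a large instance-dependent multiple of $\log\tau$. For fixed $\epsilon$, the two sums in~\eqref{eq:main} are $O_\mu(1)$, and $\Gamma=O_\mu(\tau)$ because $1/(p\kappa)\le\tau^2$. The two theorems therefore agree up to a constant factor. In part (b) we have $(\log T)/N\le x$, so the two sums are again bounded. Hence no power $\kappa^{-a}$ with $a<1$ can replace the last term of $\Gamma$ for all instances.
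\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Appendices~\ref{app:main} and~\ref{app:lower}. We outline the upper bound here.

\textit{Proof sketch:} The posterior of an agent is determined by weighted counts of plays and of successes. The analysis in~\cite{LG} compares them with the network totals, with an error of order $\tilde N$ that ends up in an exponent. We work with the weighted counts directly.

Plays of a suboptimal arm made while its count is small are bounded by a maximum principle. Plays made while its mean is overestimated are bounded by a convex potential, which averaging can only decrease. Neither argument uses connectivity. It remains to show that each agent's count for the best arm soon grows linearly.

Say that an agent \emph{stalls} if it plays a suboptimal arm whose count is already large. Take a fixed network and a set of $M$ agents. Within $h$ rounds, this set places weight of order $\min\{1,\kappa h\}$ on an additional agent. If sets of $M+1$ agents rarely stall together, they accumulate on the order of $h$ plays of the best arm in $h$ rounds. The smaller set then receives a count of order $\min\{h,\kappa h^2\}$, which is enough when $h$ is a large multiple of $\kappa^{-1/2}$. This reduces sets of size $M$ to sets of size $M+1$. We iterate until the set is so large that the plays of the first round already protect it, which needs a size only logarithmic in time. The mixing time enters only if the whole network is unlucky at once, an event whose probability is exponentially small in $N$.

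\begin{remark}[Comparison with previous work]
Let $W$ be symmetric with spectral gap $\gamma$. By Lemma~\ref{lem:cuts}(a), the remainder in~\eqref{eq:static} is $O_\mu(\epsilon^{-2}+\gamma^{-1/2}+e^{-cN}\gamma^{-1})$ with $c=\Delta^2/(64K)$. This removes the exponential term of~\eqref{eq:LG} and also improves the order $\gamma^{-1}\log N$ of its middle term. When $\gamma\ge e^{-2cN}$, the dependence on the network is $O_\mu(\gamma^{-1/2})$. DDUCB obtains $\gamma^{-1/2}\log N$ using acceleration and a known gap~\cite{MKR}, and Algorithm~\ref{alg} uses neither. The gain is larger whenever $\kappa(W)$ is much larger than $\gamma$.
\end{remark}

\begin{remark}[Limitations]
The comparisons above are for a fixed bandit instance. We have not optimized the powers of $H$, and with many arms or small gaps the additive terms of~\cite{MKR,BLM} can be smaller than ours. Like~\eqref{eq:LG}, Theorem~\ref{thm:upper} bounds the average regret of the agents. Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg} on particular networks. It is not a lower bound for all algorithms, and it does not identify the best constant in the exponential factor of $\Gamma$.
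\end{remark}

\section{Examples}\label{sec:examples}

We now apply the theorems to the three questions that~\cite{LG} examined numerically. The instance is fixed, with means in $(0,1)$.

\subsection{Effect of Network Topology}

For a connected graph with Laplacian $\mathcal L$ and maximum degree $d_{\max}$, take the standard weights $W=I-\mathcal L/(d_{\max}+1)$ of~\cite{DAW}. Lemma~\ref{lem:cuts}(b) gives $\kappa(W)\ge1/(d_{\max}+1)\ge1/N$. Hence
\[
\Gamma=O_\mu\big(\sqrt{d_{\max}}\big)\quad\text{on every connected graph.}
\]
The table lists orders of growth in $N$. The star has a larger spectral gap than the cycle, yet by Theorem~\ref{thm:lower}(a) its network cost really is of order $\sqrt N$.

\begin{center}
\begin{tabular}{lcccc}
\hline
Graph & Spectral gap & Exponent $\tilde N$ in~\eqref{eq:LG} & Remainder in~\cite{MKR} & $\Gamma$\\
\hline
Cycle & $N^{-2}$ & $N^3\log N$ & $N\log N$ & $1$\\
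Square grid & $N^{-1}$ & $N^2\log N$ & $\sqrt N\log N$ & $1$\\
Bounded-degree expander & $1$ & $N\log N$ & $\log N$ & $1$\\
Star & $N^{-1}$ & $N^2\log N$ & $\sqrt N\log N$ & $\sqrt N$\\
\hline
\end{tabular}
\end{center}

\subsection{Effect of Number of Agents}

On connected graphs of bounded degree, optimizing $\epsilon$ in~\eqref{eq:static} gives, uniformly in $N$ and $T$,
\[
R(T)\le\sum_{k=2}^K\frac{\Delta_k\log T}{Nd(\mu_k,\mu_1)}+O_\mu\bigg(1+\Big(\frac{\log T}{N}\Big)^{2/3}\bigg).
\]
In particular, the per-agent regret is bounded by a constant whenever $N\ge\log T$, however large the diameter is.

\subsection{Time-Varying Networks}

In pairwise gossip~\cite{BGPS}, a uniformly random pair $\{i,j\}$ is drawn in each round and $W(t)=I-\frac12(e_i-e_j)(e_i-e_j)^\top$. The pair crosses a given cut with probability at least $2/N$. By Lemma~\ref{lem:cuts}(b) the network is $(1/2,2/N)$-connected, so $\Gamma=O_\mu(N)$. This matches Theorem~\ref{thm:lower}(a).

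Next, let each link of a connected graph work with probability at least $p$, independently across rounds. Failures within a round may be dependent. Take $W(t)=I-\mathcal L(t)/(d_{\max}+1)$, where $\mathcal L(t)$ is the Laplacian of the working links. The network is $(1/(d_{\max}+1),p)$-connected, so $\Gamma=O_\mu(1/p+\sqrt{d_{\max}/p})$. In both models the coefficient of $\log T$ is the centralized one.

\section{Conclusion and Future Work}

Decentralized Thompson Sampling attains the centralized Lai--Robbins constant with a remainder controlled by the minimum cut, on fixed and on random networks. The worst-case exponents of the cut in our bound cannot be improved. It remains open to find the best dependence on $K$ and $\Delta$, to bound the regret of each agent separately, and to treat other reward families and the decentralized Bayes-UCB algorithm of~\cite{LG}.

\appendix

\subsection{Preliminaries}

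\begin{itemize}
\item Let $\F_t$ be generated by the samples, rewards and matrices of rounds $1,\dots,t-1$. Given $\F_t$, the $NK$ samples $\theta^{(i)}_k(t)$ are independent.

\item For $r<t$ let $\Pi(t,r)=W(t-1)\cdots W(r)$, and let $\Pi(t,t)=I$. Let $a_k(t)$ and $o_k(t)$ be the vectors with entries $a^{(i)}_k(t)=\ind{A^{(i)}_t=k}$ and $o^{(i)}_k(t)=a^{(i)}_k(t)Y^{(i)}_t$. The weighted counts of plays and of successes are
\[
m_k(t)=\sum_{r<t}\Pi(t,r)a_k(r),\qquad s_k(t)=\sum_{r<t}\Pi(t,r)o_k(r).
\]
Unrolling the algorithm shows that, given $\F_t$,
\[
\theta^{(i)}_k(t)\sim\Be\Big(1+Ns^{(i)}_k(t),\ 1+N\big(m^{(i)}_k(t)-s^{(i)}_k(t)\big)\Big).
\]
We write $\hat\mu^{(i)}_k=s^{(i)}_k/m^{(i)}_k$ when $m^{(i)}_k>0$. Note that $\sum_km^{(i)}_k(t)=t-1$.

\item For $M\in[N]$ let $U_M=\{u\in[0,1]^N:\one^\top u=M\}$. This polytope is the convex hull of the vectors $\one_S$ with $|S|=M$. Every doubly stochastic matrix maps $U_M$ into itself.

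\item If $W$ is doubly stochastic, then $WW^\top$ is symmetric and stochastic. Hence, for every vector $v$,
\begin{equation}\label{eq:dirichlet}
\|v\|^2-\|W^\top v\|^2=\sum_{i<j}(WW^\top)_{ij}(v_i-v_j)^2 .
\end{equation}
\end{itemize}

\subsection{Main Proof}\label{app:main}

The proof of Theorem~\ref{thm:upper} rests on four lemmata. Only the last one uses connectivity.

\begin{lemma}\label{lem:max}
Let $L\ge0$ and $b^{(i)}_k(t)=\ind{A^{(i)}_t=k,\ m^{(i)}_k(t)\le L}$. For all $t$,
\[
\sum_{r<t}\Pi(t,r)b_k(r)\le(L+1)\one .
\]
In particular, $\sum_{r<t}\sum_ib^{(i)}_k(r)\le N(L+1)$.
\end{lemma}

\begin{lemma}\label{lem:over}
For every $x>\mu_k$,
\[
\frac1N\sum_{i=1}^N\sum_{t\ge1}\P\big(A^{(i)}_t=k,\ s^{(i)}_k(t)\ge x\,m^{(i)}_k(t)\big)\le1+\frac1{2(x-\mu_k)^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:dev}
Let $S\subseteq[N]$ be nonempty, $\delta>0$ and $L\ge0$. For all $k$ and $t$,
\begin{equation}\label{eq:pointwise}
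\P\big(\theta^{(i)}_k(t)\le\mu_k-\delta\ \ \forall i\in S\mid\F_t\big)
\le\exp\Big(-2\delta\,\one_S^\top\big(s_k(t)-\mu_km_k(t)\big)-\tfrac32\delta^2\,\one_S^\top m_k(t)\Big)
\end{equation}
and
\begin{equation}\label{eq:dev}
\P\big(\theta^{(i)}_k(t)\le\mu_k-\delta\ \ \forall i\in S,\ \ \one_S^\top m_k(t)\ge L\big)\le e^{-\delta^2L}.
\end{equation}
Inequality~\eqref{eq:dev} also holds with ``$\ge\mu_k+\delta$'' in place of ``$\le\mu_k-\delta$''.
\end{lemma}

\begin{lemma}\label{lem:growth}
On a $(\kappa,p)$-connected network, every agent $i$ satisfies
\[
\sum_{t\ge1}\P\big(m^{(i)}_1(t)<t/8\big)=O(\Gamma).
\]
\end{lemma}

For $k\ge2$ put $x_k=\mu_k+\epsilon\Delta_k$, $y_k=\mu_1-\epsilon\Delta_k$ and $L_k=\log T/(Nd(x_k,y_k))$. If agent $i$ plays arm $k$ in round $t$, then $\theta^{(i)}_1(t)\le\theta^{(i)}_k(t)$. So one of the following holds, where we omit the indices $i$ and $t$:
\begin{enumerate}
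\item[(i)] $m_k\le L_k$;
\item[(ii)] $s_k\ge x_km_k$;
\item[(iii)] $m_k>L_k$, $\hat\mu_k<x_k$ and $\theta_k\ge y_k$;
\item[(iv)] $\theta_1\le y_k$ and $m_1\ge t/8$;
\item[(v)] $m_1<t/8$.
\end{enumerate}
We bound the expected number of plays of each type up to round $T$, divided by $N$. Type (i) contributes at most $L_k+1$ by Lemma~\ref{lem:max}. Type (ii) contributes at most $1+1/(2\epsilon^2\Delta_k^2)$ by Lemma~\ref{lem:over}. By Fact~\ref{fact:tail}, event (iii) has probability at most $e^{-NL_kd(x_k,y_k)}=1/T$, so it contributes at most $1$. By~\eqref{eq:dev}, type (iv) contributes at most $\sum_{t\ge1}e^{-\epsilon^2\Delta_k^2t/8}\le8/(\epsilon^2\Delta_k^2)$.

Since $\epsilon\Delta_k<1/2$, these four bounds add up to at most $L_k+10/(\epsilon^2\Delta_k^2)$. Multiplying by $\Delta_k$ and summing over $k$ gives the two sums in~\eqref{eq:main}. Event (v) does not depend on $k$, and a play costs at most $1$. By Lemma~\ref{lem:growth}, the plays of type (v) therefore add $O(\Gamma)$ in total. This proves Theorem~\ref{thm:upper}.

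\subsection{Proof of Main Lemmata}

\subsubsection{Proof of Lemma~\ref{lem:max}}

Let $\tilde m(t)=\sum_{r<t}\Pi(t,r)b_k(r)$. Then $\tilde m(1)=0$, $\tilde m(t)\le m_k(t)$ and $\tilde m(t+1)=W(t)(\tilde m(t)+b_k(t))$. Suppose that $\tilde m(t)\le(L+1)\one$. If $b^{(i)}_k(t)=1$, then $\tilde m^{(i)}(t)\le m^{(i)}_k(t)\le L$. Hence $\tilde m(t)+b_k(t)\le(L+1)\one$, and multiplication by $W(t)$ preserves this bound. The first claim follows by induction. The second follows by summing the coordinates, because $\one^\top\Pi(t,r)=\one^\top$.

\subsubsection{Proof of Lemma~\ref{lem:over}}

Put $\lambda=4(x-\mu_k)$, $Z(t)=s_k(t)-xm_k(t)$ and $\Phi_t=\sum_ie^{\lambda Z^{(i)}(t)}$. Jensen's inequality and double stochasticity give
\[
\Phi_{t+1}\le\sum_i\exp\Big(\lambda Z^{(i)}(t)+\lambda a^{(i)}_k(t)\big(Y^{(i)}_t-x\big)\Big).
\]
By Fact~\ref{fact:conc}, a reward $Y$ of arm $k$ satisfies $\E e^{\lambda(Y-x)}\le e^{-2(x-\mu_k)^2}$. Therefore
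\[
\E\Phi_{t+1}\le\E\Phi_t-\big(1-e^{-2(x-\mu_k)^2}\big)\sum_i\E\big[a^{(i)}_k(t)e^{\lambda Z^{(i)}(t)}\big].
\]
Sum over $t$, using $\Phi_1=N$, $\Phi_t\ge0$ and $e^{\lambda Z}\ge\ind{Z\ge0}$. The claim follows from $1/(1-e^{-z})\le1+1/z$ for $z>0$.

\subsubsection{Proof of Lemma~\ref{lem:dev}}

Fix $i\in S$ and omit the indices $i,k,t$. Every real $z$ satisfies $2z_+^2\ge2\delta z-\delta^2/2$. If $m>0$, we combine this with Fact~\ref{fact:tail} and $N\ge1$ to get
\[
\P(\theta\le\mu_k-\delta\mid\F_t)\le\exp\big(-2m(\hat\mu-\mu_k+\delta)_+^2\big)
\le\exp\big(-2\delta(s-\mu_km)-\tfrac32\delta^2m\big).
\]
The last expression equals $1$ if $m=0$. Taking the product over $i\in S$ gives~\eqref{eq:pointwise}.

Let $w_{r,j}\in[0,1]$ be the $j$th entry of $\Pi(t,r)^\top\one_S$. The right side of~\eqref{eq:pointwise} equals $\Lambda\exp(-\delta^2\one_S^\top m_k(t))$, where
\[
\Lambda=\prod_{r<t}\prod_{j=1}^N\exp\Big(a^{(j)}_k(r)\big[-2\delta w_{r,j}(Y^{(j)}_r-\mu_k)-\tfrac12\delta^2w_{r,j}\big]\Big).
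\]
Condition on all the matrices, so that the weights are constants. By Fact~\ref{fact:conc} and $w_{r,j}^2\le w_{r,j}$, each factor has expectation at most $1$ given the earlier factors and the arm played. Thus $\E\Lambda\le1$, and~\eqref{eq:dev} follows. The upper tail is proved in the same way, with the sign of $s-\mu_km$ reversed.

\subsubsection{Proof of Lemma~\ref{lem:growth}}

In this proof and in Appendix~\ref{app:additional}, put
\[
\delta=\Delta/2,\qquad y=\mu_1-\delta=\mu_2+\delta,\qquad
E_t=\big\{\theta^{(i)}_k(t)\le y\text{ for all $i$ and $k$}\big\}.
\]
Fix an integer $L\ge1$ and let $B=2KL$. Agent $i$ \emph{stalls} in round $t$ if it plays an arm $k\ge2$ with $m^{(i)}_k(t)>L$. Define
\[
q_M(t)=\max_{|S|=M}\P(\text{all agents of $S$ stall in round $t$}).
\]
We use three further lemmata, which are proved in Appendix~\ref{app:additional}.

\begin{lemma}\label{lem:spread}
Let $|S|=M$ with $1\le M<N$, let $1\le h<t$, and put $\rho=\min\{1/4,\ p\kappa h/16\}$. There is a random $u\in U_{M+1}$, determined by $W(t-h),\dots,W(t-1)$, such that $\Pi(t,t-h)^\top\one_S\ge\rho u$ with probability at least $1-e^{-ph/8}$.
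\end{lemma}

\begin{lemma}\label{lem:window}
Let $1\le h<t$ and $\omega\in(0,1)$. If $u\in U_M$ is determined by $W(t),W(t+1),\dots$, then
\[
\P\big(u^\top m_1(t)<\omega h-MB\big)\le\frac1{(1-\omega)h}\sum_{r=t-h}^{t-1}q_M(r).
\]
\end{lemma}

\begin{lemma}\label{lem:global}
We have $\sum_{t\ge1}\P(E_t)=O\big(H^4+H^4e^{-N\Delta^2/(64K)}/(p\kappa)\big)$.
\end{lemma}

Set
\[
h=\lceil2B^3+3B\tau\rceil,\qquad\zeta=B^2e^{-\delta^2L},\qquad M^*=\min\{N,B\}.
\]
Note that $(BK+1)e^{-\delta^2L}\le\zeta$.

\emph{Step 1: stalling requires a small count for arm 1.}
Suppose that all agents of a set $S$ of size $M$ stall in round $t$. One possibility is that some $i\in S$ and $k\ge2$ have $m^{(i)}_k(t)>L$ and $\theta^{(i)}_k(t)\ge y$. Since $y\ge\mu_k+\delta$, Lemma~\ref{lem:dev} bounds the probability of this by $M(K-1)e^{-\delta^2L}$. Otherwise, every sample of every agent in $S$ is below $y$. Applying~\eqref{eq:dev} to arm $1$ gives
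\begin{equation}\label{eq:stall}
\P(\text{all agents of $S$ stall in round $t$})\le\P\big(\one_S^\top m_1(t)<L\big)+MKe^{-\delta^2L}.
\end{equation}
The same two cases give $q_N(t)\le\P(E_t)+NKe^{-\delta^2L}$.

\emph{Step 2: sets of size $M^*$.}
We claim that
\begin{equation}\label{eq:base}
q_{M^*}(t)\le\P(E_t)+\zeta\qquad(t\ge2).
\end{equation}
If $N\le B$, this follows from the last bound of Step 1. Otherwise, let $|S|=B$. Then $\one_S^\top m_1(t)\ge v^\top a_1(1)$, where $v=\Pi(t,1)^\top\one_S\in U_B$. The entries of $a_1(1)$ are independent Bernoulli variables with mean $1/K$, and they are independent of $v$. Given $v$, the sum $v^\top a_1(1)$ has mean $2L$. By Fact~\ref{fact:conc}, it is below $L$ with probability at most $e^{-L/4}\le e^{-\delta^2L}$. Now~\eqref{eq:stall} gives~\eqref{eq:base}.

\emph{Step 3: from size $M+1$ to size $M$.}
Let $|S|=M<M^*$ and $t>2h$, and take $u$ and $\rho$ from Lemma~\ref{lem:spread}. Since $m_1(t)\ge\Pi(t,t-h)m_1(t-h)$,
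\[
\P\big(\one_S^\top m_1(t)<L\big)\le e^{-ph/8}+\P\big(u^\top m_1(t-h)<L/\rho\big).
\]
We have $4L\le B$, $h\ge2B^3$, $p\kappa h^2\ge9B^2$ and $ph\ge3B$. These inequalities give $e^{-ph/8}\le e^{-\delta^2L}$ and
\[
\frac L\rho\le\max\Big\{B,\frac{4B}{p\kappa h}\Big\}\le\frac h{2B}\le\frac hB-(M+1)B .
\]
Apply Lemma~\ref{lem:window} at time $t-h$, with size $M+1$ and $\omega=1/B$. Together with~\eqref{eq:stall}, this yields
\begin{equation}\label{eq:rec}
q_M(t)\le\frac1{(1-1/B)h}\sum_{r=t-2h}^{t-h-1}q_{M+1}(r)+\zeta .
\end{equation}

\emph{Step 4: one time scale.}
Let $n\ge2Bh$ be an integer. For $M\le M^*$, let $I_M$ be the set of integers in $(2n-2(M-1)h,\ 8n]$, and put $Q_M=\sum_{t\in I_M}q_M(t)$. Each $I_M$ is contained in $(n,8n]$. When we sum~\eqref{eq:rec} over $t\in I_M$, each index $r$ lies in $I_{M+1}$ and occurs at most $h$ times. Hence $Q_M\le(1-1/B)^{-1}Q_{M+1}+7n\zeta$. Using~\eqref{eq:base} and $(1-1/B)^{-(B-1)}\le e$, we obtain
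\[
Q_1\le e\Big(\sum_{n<r\le8n}\P(E_r)+7nB\zeta\Big).
\]
For $4n<t\le8n$, apply Lemma~\ref{lem:window} with $u=e_i$, window length $2n$ and $\omega=3/4$. The threshold there is $3n/2-B\ge n\ge t/8$. Summing over $t$ gives
\begin{equation}\label{eq:scale}
\sum_{4n<t\le8n}\P\big(m^{(i)}_1(t)<t/8\big)\le4Q_1\le4e\Big(\sum_{n<r\le8n}\P(E_r)+7nB^3e^{-\delta^2L}\Big).
\end{equation}

\emph{Step 5: all time scales.}
Let $L_0$ be the least positive integer with $(2KL_0)^3\le e^{\delta^2L_0}$, and let $B_0$ and $h_0$ be the corresponding values of $B$ and $h$. Then $L_0=O(\delta^{-2}\log(K/\delta))$, so $B_0=O(H)$. Also $e^{-\delta^2L_0}\le1/64$.

For $j\ge0$ we use~\eqref{eq:scale} with $L=(j+1)L_0$ and $n=n_j=100\cdot2^jB_0h_0$. This is allowed because $2Bh\le2(j+1)^4B_0h_0\le n_j$. With these choices,
\[
n_jB^3e^{-\delta^2L}\le n_0(j+1)^3\,32^{-j}.
\]
The intervals $(4n_j,8n_j]$ cover all $t>4n_0$, and each $r$ lies in at most three of the intervals $(n_j,8n_j]$. Therefore
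\[
\sum_{t\ge1}\P\big(m^{(i)}_1(t)<t/8\big)=O\Big(n_0+\sum_{r\ge1}\P(E_r)\Big).
\]
Since $n_0=O(H^4+H^2\tau)$, Lemma~\ref{lem:global} completes the proof.

\subsection{Proofs for Additional Lemmata}\label{app:additional}

\subsubsection{Proof of Lemma~\ref{lem:cuts}}

For (a), we have $\cut_W(S)=\one_S^\top(I-WW^\top)\one_S\ge(1-\sigma_2^2)|S|(N-|S|)/N$, and $|S|(N-|S|)/N\ge1/2$. For (b), let $v=W^\top\one_S$, so that $\cut_W(S)=\sum_lv_l(1-v_l)$. Both $v_i$ and $v_j$ lie in $[w,1-w]$, so each contributes at least $w/2$ to this sum.

\subsubsection{Proof of Lemma~\ref{lem:spread}}

Let $v^0=\one_S$ and $v^j=W(t-j)^\top v^{j-1}$ for $j\in[h]$. Then $v^j\in U_M$ and $v^h=\Pi(t,t-h)^\top\one_S$. Let $S_j$ index the $M$ largest entries of $v^j$, with ties broken by index, and put
\[
\ell_j=\sum_{i\notin S_j}v^j_i=\sum_{i\in S_j}(1-v^j_i)=M-\max_{u\in U_M}u^\top v^j .
\]
The sequence $\ell_j$ is nondecreasing, because $W(t-j)$ maps $U_M$ into itself. Let $\varphi_j=M-\|v^j\|^2=\sum_iv^j_i(1-v^j_i)$. Then $\varphi_0=0$ and $\varphi_j\le2\ell_j$.

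Call step $j$ successful if $\cut_{W(t-j)}(S_{j-1})\ge\kappa$. The matrix $W(t-j)$ is independent of the earlier steps, which determine $S_{j-1}$. So the number of successful steps stochastically dominates $\Bin(h,p)$. By Fact~\ref{fact:conc}, it is at least $ph/2$ with probability at least $1-e^{-ph/8}$. We work on this event.

Suppose that $\ell_h<1/4$. Then, for every $j$, the entries of $v^{j-1}$ exceed $3/4$ on $S_{j-1}$ and are below $1/4$ elsewhere. By~\eqref{eq:dirichlet}, $\varphi_j-\varphi_{j-1}\ge\frac14\cut_{W(t-j)}(S_{j-1})$. Hence $2\ell_h\ge\varphi_h\ge p\kappa h/8$. In all cases, then, $\ell_h\ge\rho$.

Define $w_i=\min\{1,v^h_i/\rho\}$ and $J=\{i:v^h_i\ge\rho\}$. We check that $\one^\top w\ge M+1$. This is clear if $|J|>M$. If $|J|=M$, the mass of $v^h$ outside $J$ is $\ell_h\ge\rho$, which suffices. If $|J|<M$, that mass is at least $M-|J|$, so $\one^\top w\ge|J|+4(M-|J|)\ge M+1$. Thus $u=(M+1)w/\one^\top w$ lies in $U_{M+1}$ and satisfies $\rho u\le v^h$. Outside the event above, set $u=(M+1)\one/N$.

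\subsubsection{Proof of Lemma~\ref{lem:window}}

Let $z(r)$ be the indicator vector of the agents who do not stall in round $r$. In the notation of Lemma~\ref{lem:max}, $z(r)=a_1(r)+\sum_{k\ge2}b_k(r)$. Put $v^r=\Pi(t,r)^\top u\in U_M$. Lemma~\ref{lem:max} and $(K-1)(L+1)\le B$ give
\[
u^\top m_1(t)\ge\sum_{r=t-h}^{t-1}(v^r)^\top z(r)-MB\ge h(1-X)-MB,
\qquad X=\frac1h\sum_{r=t-h}^{t-1}\big(1-(v^r)^\top z(r)\big)_+ .
\]
The function $v\mapsto\E(1-v^\top z(r))_+$ is convex. At $v=\one_S$ it equals the probability that all agents of $S$ stall in round $r$. So it is at most $q_M(r)$ on $U_M$. The vector $v^r$ is determined by $W(r),W(r+1),\dots$, and is therefore independent of $z(r)$. It follows that $\E X\le h^{-1}\sum_rq_M(r)$. The event in the lemma implies $X>1-\omega$, and Markov's inequality finishes the proof.

\subsubsection{Proof of Lemma~\ref{lem:global}}

Draw an i.i.d.\ sequence of rewards for arm $1$ in advance. Assign them to the plays of that arm in order of round, and within a round in order of agent. Let $V_n$ be the sum of the first $n$ rewards. The number of plays of arm $1$ before round $t$ is $n(t)=\one^\top m_1(t)$, and $\one^\top s_1(t)=V_{n(t)}$. Write $f_1=m_1-s_1$.

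Call $n\ge0$ \emph{good} if $n\ge1$ and $V_n\ge n(\mu_1-\delta/2)$, and \emph{bad} otherwise. By Fact~\ref{fact:conc}, $\P(n\text{ is bad})\le e^{-n\delta^2/2}$. Call a round $t$ with $n(t)=n$ \emph{mixed} if the counts of agent $1$ satisfy
\[
\big|Ns^{(1)}_1(t)-V_n\big|\le1\quad\text{and}\quad\big|Nf^{(1)}_1(t)-(n-V_n)\big|\le1 .
\]
Call round $t$ \emph{regular} if $n(t)$ is good or the round is mixed. This event belongs to $\F_t$.

\emph{Regular rounds.}
Given $\F_t$, let $\pi_t<1$ be the probability that all samples of arm $1$ are at most $y$. Let $\pi'_t$ be the probability that all samples of the other arms are at most $y$. Then $\P(E_t\mid\F_t)=\pi_t\pi'_t$, and some agent plays arm $1$ with conditional probability at least $(1-\pi_t)\pi'_t$. Hence
\begin{equation}\label{eq:odds}
\P(E_t\mid\F_t)\le\frac{\pi_t}{1-\pi_t}\,\P\big(n(t+1)>n(t)\mid\F_t\big).
\end{equation}
If $n(t)=n$ is good, then~\eqref{eq:pointwise} with $S=[N]$ gives $\pi_t\le e^{-n\delta^2/2}$. If the round is mixed, Fact~\ref{fact:beta} gives $1-\pi_t\ge G_n(V_n)$, where
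\[
G_n(s)=\P\big(\Be(\max\{s,1\},\,n-s+2)>y\big).
\]
Put $\psi_n=1/(e^{n\delta^2/2}-1)$ for good $n$, and $\psi_n=1/G_n(V_n)$ for bad $n$. The process $n(t)$ leaves each value at most once, so~\eqref{eq:odds} gives
\[
\sum_t\P(E_t,\ t\text{ regular})\le\E\sum_t\psi_{n(t)}\ind{n(t+1)>n(t)}\le\sum_{n\ge0}\E\psi_n .
\]
The good values contribute $O(\delta^{-4})$.

For the bad values, let $P_{n,z}$ be the mass function of $\Bin(n,z)$, and note that $1-y\ge\delta$. For $1\le s\le n$, Fact~\ref{fact:beta} gives
\[
G_n(s)\ge P_{n+1,y}(s-1)=\frac{(n+1)s\,(1-y)^2}{(n-s+2)(n-s+1)\,y}P_{n,y}(s)\ge\frac{\delta^2}{n+1}P_{n,y}(s).
\]
The final bound also holds for $s=0$, since $G_n(0)=(1-y)^{n+2}$. If $s>ny$, then $s$ is at least the mode $\lfloor(n+1)y\rfloor$ of $P_{n,y}$. As $G_n$ is nondecreasing, $G_n(s)\ge\delta^2/(n+1)^2$ for such $s$. If $s\le ny$, monotonicity of the likelihood ratio gives $P_{n,\mu_1}(s)/P_{n,y}(s)\le e^{-nd(y,\mu_1)}\le e^{-2n\delta^2}$, with the convention $0\cdot\infty=0$. Splitting the expectation at $ny$, we find
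\[
\E\big[\psi_n\ind{n\text{ is bad}}\big]\le\frac{(n+1)^2}{\delta^2}\big(e^{-n\delta^2/2}+e^{-2n\delta^2}\big).
\]
The sum over $n$ is $O(\delta^{-8})=O(H^4)$.

\emph{Irregular rounds.}
Put $g=p\kappa/N^2$. We first show that every fixed vector $v$ with $\one^\top v=0$ satisfies
\begin{equation}\label{eq:contract}
\E\|W(t)^\top v\|^2\le(1-g)\|v\|^2 .
\end{equation}
Relabel the agents so that $v_1\ge\dots\ge v_N$. For $i<j$ we have $(v_i-v_j)^2\ge\sum_{l=i}^{j-1}(v_l-v_{l+1})^2$. So the right side of~\eqref{eq:dirichlet} is at least $\sum_{l<N}\cut_{W(t)}([l])(v_l-v_{l+1})^2$. By the Cauchy--Schwarz inequality, its expectation is at least $p\kappa(v_1-v_N)^2/N\ge g\|v\|^2$. This proves~\eqref{eq:contract}. Taking $v=e_1-\one/N$ and using independence, we get $\E\|\Pi(t+r,t)^\top v\|^2\le e^{-gr}$.

Rounds with $n(t)=0$ are mixed. For $n\ge1$, let $t_n$ be the first round with $n(t)=n$, with $t_n=\infty$ if there is none. While $n(t)=n$, we have $s_1(t)=\Pi(t,t_n)s_1(t_n)$, and hence
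\[
\big|Ns^{(1)}_1(t)-V_n\big|=N|v^\top s_1(t)|\le Nn\,\|\Pi(t,t_n)^\top v\| .
\]
The same bound holds for $f_1$. The event $\{t_n=t,\ n\text{ is bad}\}$ lies in $\F_t$, so it is independent of $W(t),W(t+1),\dots$. Given this event, Markov's inequality bounds the expected number of unmixed rounds at level $n$ by
\[
\sum_{r\ge0}\min\{1,N^2n^2e^{-gr}\}\le\sum_{r\ge0}\big(N^2n^2e^{-gr}\big)^{1/4}\le\frac{5\sqrt{Nn}}g .
\]
Next, $t_n<\infty$ implies $n(2)\le n$. The variable $n(2)$ has law $\Bin(N,1/K)$ and is independent of the reward sequence. Thus
\[
\P(t_n<\infty,\ n\text{ is bad})\le e^{n\delta^2/4}\,\E\big[e^{-n(2)\delta^2/4}\big]\,e^{-n\delta^2/2}
\le e^{-n\delta^2/4}e^{-N\delta^2/(8K)} .
\]
Summing over $n$, the expected number of irregular rounds is
\[
O\bigg(\frac{N^{5/2}e^{-N\delta^2/(8K)}}{\delta^3p\kappa}\bigg)
=O\bigg(\frac{K^{5/2}e^{-N\delta^2/(16K)}}{\delta^8p\kappa}\bigg)
=O\bigg(\frac{H^4e^{-N\Delta^2/(64K)}}{p\kappa}\bigg).
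\]
Adding the bounds for the two kinds of rounds proves the lemma.

\subsection{Proof of the Lower Bounds}\label{app:lower}

In this part, each agent has a private i.i.d.\ sequence of rewards for each arm, which it reads in order. Put $\nu=\mu_K$ and $c_0=(1-\mu_1)\nu^2/(8K)$.

\begin{lemma}\label{lem:trap}
Let the means lie in $(0,1)$, let the matrices be deterministic, and let $T\ge2$. Suppose that agent $i$ satisfies
\begin{equation}\label{eq:shelter}
T\sum_{t=1}^T\big(1-W_{ii}(t)\big)\le\nu/8 .
\end{equation}
Then, with probability at least $c_0-2KTe^{-N\nu^2/96}$, agent $i$ plays arm $1$ in round $1$, receives $0$, and does not play arm $1$ in rounds $2,\dots,T$.
\end{lemma}

\begin{IEEEproof}
We omit the index $i$ from the agent's variables. For $r<t\le T$ we have $\Pi(t,r)_{ii}\ge\prod_{l=r}^{t-1}W_{ii}(l)\ge1-\nu/(8T)$. So, in the counts of the agent, each of its own observations has weight in $[7/8,1]$, and all other observations together have weight at most $\nu/8$. Consider four events in turn.
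\begin{enumerate}
\item The agent plays arm $1$ in round $1$ and receives $0$. This has probability $(1-\mu_1)/K$.
\item Either $m_2(2)=0$ or $\hat\mu_2(2)\ge\nu/2$. Condition on the plays of round $1$ and on the agent's reward. If $m_2(2)>0$, then $\hat\mu_2(2)$ lies in $[0,1]$ and has mean $\mu_2\ge\nu$. So this event has conditional probability at least $\nu/2$.
\item We have $\theta_2(2)>\nu/4$. The density of this sample is nondecreasing on $[0,\nu/2]$, so the conditional probability is at least $1/2$.
\item Let $k$ maximize $\theta_k(2)$ over $k\ge2$. Every initial segment of the agent's reward sequence for arm $k$ has average at least $\nu/2$. This sequence is still unread, and its running frequencies of zeros form a reverse martingale. By Doob's inequality, the conditional probability is at least $1-(1-\nu)/(1-\nu/2)\ge\nu/2$.
\end{enumerate}
All four events hold with probability at least $c_0$. By Fact~\ref{fact:tail}, outside an event of probability at most $2KTe^{-N\nu^2/96}$, we have $|\theta_l(t)-\hat\mu_l(t)|<\nu/12$ for all $t\le T$ and all arms $l$ with $m_l(t)\ge7/8$. Assume this as well.

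Until the agent plays arm $1$ again, $\hat\mu_1\le\nu/7$, and so $\theta_1<\nu/7+\nu/12<\nu/4$. In particular, it plays arm $k$ in round $2$. In any later round, if it has played arm $k$ exactly $n\ge1$ times, then
\[
\hat\mu_k\ge\frac{(7/8)\,n\nu/2}{n+1/8}\ge\frac{7\nu}{18},
\]
and so $\theta_k>7\nu/18-\nu/12>\nu/4$. Hence arm $1$ is not played again by round $T$.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}

The network is $(\kappa,p)$-connected because $\kappa(W_{2\kappa})\ge\kappa$. Let $c_1=\min\{c_0/(4K),\sqrt{\nu/128}\}$ and $T_0=\lfloor c_1\min\{T,\tau,e^{N\nu^2/96}\}\rfloor$. If $T_0<2$, the claim follows from $R(T)\ge R(1)\ge\Delta/2$.

Otherwise, we check that each agent satisfies~\eqref{eq:shelter} at horizon $T_0$ with probability at least $1/2$. If $\tau\le2/p$, the first $T_0$ matrices all equal $I$ with probability at least $1-2c_1\ge1/2$. If not, then $\tau\le2/\sqrt{p\kappa}$. The left side of~\eqref{eq:shelter} then has expectation at most $2p\kappa T_0^2\le\nu/16$, and Markov's inequality applies. Conditioning on the matrices and using Lemma~\ref{lem:trap}, we obtain
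\[
R(T)\ge R(T_0)\ge\Delta(T_0-1)c_0/4 ,
\]
which gives the claim.

For the star, replace $\tau$ by $\sqrt N$ in the definition of $T_0$. At least half of the agents are leaves, and each leaf has $1-W_{ii}=1/N$ and satisfies~\eqref{eq:shelter}. For pairwise gossip, replace $\tau$ by $N$. A given agent is never selected in the first $T_0$ rounds with probability at least $1-2c_1$. In both cases the exponential can be dropped from the minimum after decreasing $c$, since $e^{N\nu^2/96}\ge N\nu^2/96$.

\subsubsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $\mu_1=1/2$, and define $x$ by $e^{\varepsilon x/2}=500$. Let $X^{(i)}_1,X^{(i)}_2,\dots$ be the reward sequence of agent $i$ for arm $1$. By the law of the iterated logarithm, there is $\bar n\ge4$ such that the event
\[
F_i=\big\{X^{(i)}_2+\dots+X^{(i)}_n\le n/2-2\sqrt{xn}-1\ \text{ for some }2\le n\le\bar n\big\}
\]
has probability at least $1/2$. On $F_i$, let $n_i$ be the least such $n$. Put $\xi=1/(2\bar n)$, $\mu_2=1/2-\xi$ and $z=1/2-2\xi$. If $F_i$ holds and $X^{(i)}_1=0$, then the average $\bar X_i$ of the first $n_i$ rewards satisfies
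\begin{equation}\label{eq:deep}
n_i(z-\bar X_i)_+^2\ge4x .
\end{equation}
Let $D_i$ be the event of Lemma~\ref{lem:trap} for agent $i$ at horizon $N^2$, and let $D=\bigcap_i(D_i\cap F_i)$. We take $N$ large throughout.

\emph{The probability of $D$.}
First run the algorithm with $W=I$. The agents are then independent. Moreover, $D_i$ is independent of $F_i$, because $D_i$ is decided without reading $X^{(i)}_2,X^{(i)}_3,\dots$. Since $\nu\ge3/8$, we have $c_0\ge9/2048$, and Lemma~\ref{lem:trap} gives $\P(D_i)\ge1/250$. So $D$ has probability at least $500^{-N}=\gamma^{\varepsilon/2}$.

Now couple this run with the run that uses $W_\gamma$ and the same reward sequences. Corresponding rows of $W_\gamma^r$ and $I$ are at $\ell_1$ distance at most $2\gamma r$. As long as the plays have agreed, the Beta parameters of the two runs in the first $N^2$ rounds therefore differ by at most $2N^5\gamma$. These rounds involve $2N^3$ samples. By Fact~\ref{fact:beta}, we can couple them so that all agree, except with probability $O(N^8\gamma)$. Thus, under $W_\gamma$,
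\[
\P(D)\ge\gamma^{\varepsilon/2}-O(N^8\gamma).
\]

\emph{Two exceptional events.}
The first is that, in some round $t>N^2$, both samples of some agent are at most $z$. One of the two arms has count at least $(t-1)/2$, and $z\le\mu_k-\xi$ for both arms. By~\eqref{eq:dev}, the probability of this event is at most $2N\sum_{t>N^2}e^{-\xi^2(t-1)/2}\le\gamma$. The second is that, in some round $t\le T$, an agent with $m_1(z-\hat\mu_1)_+^2\ge x$ draws $\theta_1\ge z$. By Fact~\ref{fact:tail}, its probability is at most $NTe^{-2xN}\le\gamma$.

\emph{The regret.}
Suppose that $D$ holds and neither exceptional event occurs. We claim that no agent $i$ plays arm $1$ more than $n_i$ times by round $T$. If this fails, consider the first round $t\le T$ in which some agent $i$ makes play number $n_i+1$. Then $t>N^2$, and before round $t$ every agent has played arm $1$ at most $\bar n$ times.

For $r\le T$, the matrix $W_\gamma^r$ has diagonal entries at least $1-1/N$ and other entries at most $1/N^2$. Hence $m^{(i)}_1(t)$ and $s^{(i)}_1(t)$ are within $\bar n/N$ of $n_i$ and $n_i\bar X_i$, respectively. For large $N$, inequality~\eqref{eq:deep} then gives $m^{(i)}_1(t)(z-\hat\mu^{(i)}_1(t))_+^2\ge x$. Since neither exceptional event occurs, $\theta^{(i)}_1(t)<z<\theta^{(i)}_2(t)$. So the agent plays arm $2$, a contradiction.

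It follows that
\[
R(T)\ge\xi(T-\bar n)\big(\gamma^{\varepsilon/2}-O(N^8\gamma)\big).
\]
Recall that $T=\lfloor1/(N\gamma)\rfloor$, $\gamma^{-\varepsilon/2}=500^N$ and $\kappa(W_\gamma)\ge\gamma/2$. The right side therefore exceeds $\kappa(W_\gamma)^{-1+\varepsilon}$ for all large $N$.

\subsection{Facts}

\begin{fact}\label{fact:tail}
Let $\theta\sim\Be(1+na,1+n(1-a))$ with real $n\ge0$ and $a\in[0,1]$, and let $z\in(0,1)$. If $z\le a$, then $\P(\theta\le z)\le e^{-nd(a,z)}$. If $z\ge a$, then $\P(\theta\ge z)\le e^{-nd(a,z)}$. By Pinsker's inequality, both bounds hold with $2(a-z)^2$ in place of $d(a,z)$, and in this form they are valid for all real $z$.
\end{fact}

Inequalities of this type are known; see~\cite{HD}. We include a short proof. The density of $\theta$ at $u$ is proportional to $e^{-nd(a,u)}$. For $0\le v<z\le a$, convexity of $d(a,\cdot)$ and $d(a,a)=0$ give $d(a,z-v)\ge d(a,z)+d(a,a-v)$. Integrating over $v$ yields $\P(\theta\le z)\le e^{-nd(a,z)}\P(a-z\le\theta\le a)$. The upper tail follows by considering $1-\theta$.

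\begin{fact}\label{fact:beta}
The law $\Be(a,b)$ is stochastically increasing in $a$ and decreasing in $b$. For positive integers $a$ and $b$,
\[
\P\big(\Be(a,b)>y\big)=\P\big(\Bin(a+b-1,y)\le a-1\big).
\]
For real parameters that are all at least $1$, the total variation distance between $\Be(a,b)$ and $\Be(a',b')$ is at most $|a-a'|+|b-b'|$.
\end{fact}

The first two statements are standard. For the third, the derivative of the density in $a$ has $L^1$ norm $\E|\log\theta-\E\log\theta|$. This is less than $2$, because $\operatorname{Var}(\log\theta)\le\sum_{j\ge0}(a+j)^{-2}\le\pi^2/6$. The same holds for $b$.

\begin{fact}[Hoeffding and Chernoff bounds]\label{fact:conc}
If $Y\in[0,1]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all real $\lambda$. If $X$ is a sum of $n$ independent variables with values in $[0,1]$, then $\P(X\le\E X-nz)\le e^{-2nz^2}$ for $z\ge0$, and $\P(X\le\E X/2)\le e^{-\E X/8}$.
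\end{fact}

\end{document}
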